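# The Backlog Needed to Match Clairvoyant Energy under Hard Deadlines on Arbitrary On-Off Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a downlink that sends whole, equal-size packets to $N$ real-time (RT) and non-real-time (NRT) users over on-off channels. Arrivals and channel states are arbitrary, and at most $M$ packets fit in a slot. A clairvoyant schedule keeps every RT delivery deficit and every NRT queue within a known bound $B$. We ask how much backlog a causal scheduler needs in order to use no more average power. For every strictly convex energy curve, the answer is $\kappa B$ up to an additive term independent of $B$. With only RT users, $\kappa=(3N-1)/2$ if $M\ge N$, and $\kappa=N+M/2-1/(M+1)$ if $M<N$. With at least one NRT user, $\kappa=N+M-1$. The lower bound holds for randomized schedulers. The upper bound is attained by one algorithm that does not use the energy curve. For $N\ge3$, this algorithm has at no time spent more energy than the clairvoyant schedule. In the case where the optimal factor is $(3N-1)/2$, fixed-threshold rules need a factor of at least $N(N-1)/2$.

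## I. Introduction

A real-time packet is useless after its deadline, but an RT user needs only a fraction of its packets [3]. A base station (BS) with power control can therefore save energy by skipping packets in crowded slots and making up for them in quiet ones. The price is a delivery deficit, which the user experiences as a period of poor service. A clairvoyant BS knows which users can safely be made to wait. A causal BS does not, and has to tolerate larger deficits to obtain the same savings.

Ewaisha and Tepedelenlioğlu [1], [2] formulated joint power control and scheduling for RT and NRT users when several users may share a slot. For Bernoulli arrivals and on-off channels, their Lyapunov algorithm comes within $O(1/V)$ of a genie-aided optimum, where $V$ is a tuning parameter. For arbitrary sample paths, Neely [4] obtains a gap of the same form against lookahead policies. A separate line of work studies backlog without energy. For always-connected queues and one fixed-rate server, the best competitive ratio is $\Theta(\log N)$ [7]. Tight bounds linear in $N$ are known for the deterministic carpool problem [8], [9] and the variable-processor cup game [11].

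The work closest to our question is that of Liang and Modiano [5]. Against an oracle that balances arrivals and service in every window, they extend the tracking algorithm of [6] and obtain regret and backlog proportional to the window length. They treat $N$ as a constant and keep one virtual queue per network state, of which there may be exponentially many. Against an oracle with limited backlog, which is our benchmark, they obtain regret and backlog sublinear in the horizon.

In this paper we ask for the smallest backlog at which causality costs no power at all. To our knowledge, this threshold has not been determined. We use the system of [1] with three changes: inputs are arbitrary, NRT packets are sent whole, and the admitted NRT traffic is given. The contributions are the following.

- We give a polynomial-time algorithm that, knowing $B$, matches the energy of every schedule with backlogs at most $B$. It does so for all convex energy curves at once, with no additive loss when $N\ge3$.
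- We prove that its backlog factor $\kappa$ is exactly optimal as $B\to\infty$, for each strictly convex curve. This holds even against randomized schedulers that are designed for that curve and may waste a sublinear amount of energy.
- For RT-only systems and strictly convex curves, we prove that fixed-threshold rules need a factor of at least $M(N-\frac{M+1}{2})$ when $M\le N$. This class includes the RT-only rule of [1] with its power price held constant.

Sections II and III give the model and the problem. Section IV presents the algorithm and its guarantees, and Section V proves the matching lower bound. Section VI compares the algorithm with fixed thresholds, and Section VII concludes.

## II. System Model

Time is divided into slots $k=1,2,\dots$ of duration $T$. Each of the users $1,\dots,N$ is either RT or NRT. User $i$ has channel gain $\gamma_i(k)\in\{0,1\}$ in slot $k$. For a vector $v$ and a set $S$ of users, we write $v(S)=\sum_{i\in S}v_i$.

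### A. Packet Arrival Model

Let $a_i(k)\in\{0,1\}$ indicate that an $L$-bit packet arrives for user $i$ at the start of slot $k$. An RT packet expires at the end of that slot, and RT user $i$ requires a delivery ratio $q_i\in(0,1)$. NRT packets wait in a buffer. For an NRT user, $a_i(k)$ counts admitted packets and we set $q_i=1$.

An *input* is any finite sequence of arrivals and channel gains. The BS sees the input of a slot before acting in it.

### B. Service Model

A transmission at power $P$ over an "on" channel has rate $\log(1+P)$. By Jensen's inequality, the cheapest way to send $n$ packets in a slot gives each of them time $T/n$ and power $e^{nL/T}-1$. The energy used is

$$f(n)=T\,(e^{nL/T}-1).\tag{1}$$

The peak power limits $n$ to $M=\lfloor (T/L)\log(1+P_{\max})\rfloor$, which we assume is at least 1. If all users are RT, we replace $M$ by $\min(M,N)$.

Let $u_i(k)=a_i(k)\gamma_i(k)$ for an RT user and $u_i(k)=M\gamma_i(k)$ for an NRT user. A user is *eligible* if $u_i(k)>0$. An *action* is an integer vector $s(k)$ with

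$$0\le s_i(k)\le u_i(k),\qquad n(k)\triangleq\sum_i s_i(k)\le M.$$

Thus one user receives at most $U$ packets per slot, where $U=1$ if all users are RT and $U=M$ otherwise.

We allow more general costs than (1). An *energy curve* is a function $f$ on $\{0,\dots,M\}$ with $f(0)=0$ whose increments $c_j=f(j)-f(j-1)$ satisfy $0\le c_1\le\dots\le c_M$. It is *strictly convex* if $c_1<\dots<c_M$, as in (1).

## III. Problem Formulation

The *backlog* of user $i$ starts at $Y_i(1)=0$ and evolves as

$$Y_i(k+1)=\big(Y_i(k)+q_ia_i(k)-s_i(k)\big)^+.\tag{2}$$

For an NRT user this is the queue length in packets. For an RT user it is the virtual queue of [1]. It stays at most $B$ exactly when, in every interval of slots, the deliveries fall short of $q_i$ times the arrivals by at most $B$.

A *schedule* is any sequence of actions for an input, possibly chosen with knowledge of the whole input. We denote its actions, loads and backlogs by $s^*(k)$, $n^*(k)$ and $Z(k)$. It is *$B$-bounded* if $Z_i(k)\le B$ throughout. A *causal scheduler* may be randomized, but knows neither the future input nor its length.

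**Definition 1.** A causal scheduler is *$(B,H)$-lossless* for $f$ if there is a function $\xi(K)=o(K)$ such that, for every input of length $K$ and every $B$-bounded schedule on it,

$$\mathbb E\sum_{k=1}^K f(n(k))\le\sum_{k=1}^K f(n^*(k))+\xi(K),\qquad \max_i\mathbb E\,Y_i(K+1)\le H.$$

In the long run, such a scheduler meets the delivery ratios, carries the admitted NRT traffic, and respects any average power budget that a $B$-bounded schedule respects. The problem is to find the infimum $H^*(B)$ of the achievable values of $H$. Define

$$\kappa=\begin{cases}\dfrac{3N-1}{2}, & \text{all users are RT and } M=N,\\[2mm] N+\dfrac M2-\dfrac1{M+1}, & \text{all users are RT and } M<N,\\[2mm] N+M-1, & \text{some user is NRT.}\end{cases}\tag{3}$$

Theorems 1 and 2 will show that, for every strictly convex $f$ and every integer $B\ge U+3$,

$$\boxed{\;\kappa\,(B-U-2)\le H^*(B)\le\kappa\,(B+U+1).\;}\tag{4}$$

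## IV. Proposed Algorithm

### A. Motivation of the Proposed Algorithm

Fix a schedule to compare with, and put

$$D_i(k)=Y_i(k)-Z_i(k)+B,\qquad W=B+U+1.$$

Suppose that our scheduler never triggers the truncation in (2), as we verify in Section IV-B. Let $x_i(k)=Z_i(k)+q_ia_i(k)-Z_i(k+1)$. Then

$$D(k+1)=D(k)+x(k)-s(k),\qquad 0\le x(k)\le s^*(k).\tag{5}$$

Moreover, $D_i(k+1)-(Y_i(k)-U)$ is the sum of $q_ia_i(k)$, $U-s_i(k)$ and $B-Z_i(k+1)$. If $Z_i(k+1)\le B$, this gives

$$Y_i(k)-U\le D_i(k+1)\le Y_i(k)-U+W.\tag{6}$$

The BS thus knows each $D_i$ only to within $W$. We need Lyapunov functions whose drift can be controlled despite this uncertainty. For $m=0,\dots,M$, let

$$\theta_m(r)=W\sum_{i=1}^r(N-i+m)=Wr\Big(N+m-\frac{r+1}2\Big),$$

$$\Phi_m(D)=\max_S\big[D(S)-\theta_m(|S|)\big]\ge0,$$

where $S$ ranges over all sets of users, including the empty set. Bounding the backlog of each set by a function of its size is a known way to prove stability [10], [11]. Here we use one such function per load level $m$, and let $\Phi_m$ pay for the packets sent beyond the $m$th in a slot. A single action must then suit all levels at once.

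Within slot $k$, number all users, eligible or not, so that $Y_1(k)\ge\dots\ge Y_N(k)$. For $j=0,\dots,M+1$, define the *cutoff* $r_j$ as the smallest maximizer over $r\in\{0,\dots,N\}$ of

$$F_j(r)=\sum_{i=1}^r\big[Y_i(k)-U-(N-i+j-1)W\big].\tag{7}$$

The cutoffs describe the level sets of an isotonic regression [12], but we need only the following fact.

$(\ast)$ *If $F-F'$ is nondecreasing, then the smallest maximizer $r'$ of $F'$ is at most the smallest maximizer $r$ of $F$.*

Indeed, $r<r'$ would give $F(r')-F(r)\ge F'(r')-F'(r)>0$. In particular, $r_0\ge r_1\ge\dots\ge r_{M+1}$.

**Lemma 1.** *Let $D=D(k+1)$ satisfy (6) for all $i$. Let $S$ be a set of smallest size that attains $\Phi_m(D)$. Then $S=\{1,\dots,r\}$ with $r_{m+1}\le r\le r_m$.*

*Proof.* Let $r=|S|$, and consider any $i\in S$ and $i'\notin S$. Removing $i$ strictly lowers the objective, so $D_i>(N-r+m)W$. Adding $i'$ does not raise it, so $D_{i'}\le(N-r-1+m)W$. Hence $D_i-D_{i'}>W$, and (6) gives $Y_i(k)>Y_{i'}(k)$. Therefore $S=\{1,\dots,r\}$.

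It follows that $r$ is the smallest maximizer of $t\mapsto\sum_{i\le t}[D_i-(N-i+m)W]$. By (6), the increments of this function lie between those of $F_{m+1}$ and those of $F_m$. Applying $(\ast)$ twice finishes the proof. ∎

Lemma 1 places the unobserved maximizing set between two cutoffs that the BS can compute. This suggests the following rule.

### B. Proposed Algorithm

> **Algorithm 1** (executed at the start of slot $k$)
>
> 1. Number all users in descending order of $Y_i(k)$, breaking ties arbitrarily.
> 2. Compute $r_1,\dots,r_M$ from (7).
> 3. List the users in this order, with user $i$ appearing $u_i(k)$ times.
> 4. For $j=1,\dots,M$: if the list has a $j$th entry and that entry is a user $i\le r_j$, schedule one packet for user $i$. Otherwise leave the loop.
> 5. Send the $n(k)$ scheduled packets at equal power, dividing the slot equally. Update (2).

Each slot takes $O(N\log N+NM)$ operations, and the choice of packets does not depend on $f$.

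A served user $i$ has $i\le r_1$. Since $F_1(r_1)>F_1(r_1-1)$, we get $Y_i(k)\ge Y_{r_1}(k)>U$. So the algorithm never triggers the truncation in (2).

### C. Performance of the Proposed Algorithm

**Lemma 2.** *If $Z_i(k+1)\le B$ for all $i$, then for $m=0,\dots,M$, Algorithm 1 satisfies*

$$(n(k)-m)^++\Phi_m(D(k+1))\le(n^*(k)-m)^++\Phi_m(D(k)).\tag{8}$$

*Proof.* Take $S=\{1,\dots,r\}$ from Lemma 1, and drop the index $k$ from actions, loads and $u$. By (5),

$$\Phi_m(D(k+1))-\Phi_m(D(k))\le s^*(S)-s(S).$$

The users of $S$ occupy the first $u(S)$ entries of the list. Let $\mu=\min(m,u(S))$. The first $\mu$ entries are all scheduled, because $r\le r_m\le r_j$ for $j\le m$. Every entry scheduled in a position $j>m$ belongs to $S$, because $r_j\le r_{m+1}\le r$. Thus

$$s(S)\ge\mu+(n-m)^+.$$

On the other hand, $s^*(S)\le\min(u(S),n^*)\le\mu+(n^*-m)^+$. Subtracting gives (8). ∎

**Theorem 1.** *Let $B\ge0$. Consider any input of length $K$ and any $B$-bounded schedule on it. Algorithm 1 has the following properties.*

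*(a) If $N\ge3$, then for every energy curve $f$,*

$$\sum_{k=1}^Kf(n(k))\le\sum_{k=1}^Kf(n^*(k)).$$

*If $N\le2$, the same holds with $Bc_1$ added to the right side.*

*(b) $Y_i(k)\le\kappa\,(B+U+1)$ for all $i$ and all $k\le K+1$.*

*Proof.* (a) We have $D_i(1)=B<W$ and $\theta_m(r)\ge rW(m+\frac{N-1}2)$. Hence $\Phi_m(D(1))=0$ if $m\ge1$ or $N\ge3$. For $N\le2$, direct evaluation gives $\Phi_0(D(1))\le B$. Summing (8) over $k$ yields

$$\sum_k(n(k)-m)^+\le\sum_k(n^*(k)-m)^++\Phi_m(D(1)).$$

With $c_0=0$, we have $f(n)=\sum_{m=0}^{M-1}(c_{m+1}-c_m)(n-m)^+$. The coefficients are nonnegative, so (a) follows.

(b) Since $Y_i\le D_i$, it suffices to show that $D_i(k)\le\kappa W$. For $m=M$, inequality (8) says that $\Phi_M$ stays at zero. Therefore, at all times and for all $S$,

$$D(S)\le\theta_M(|S|).\tag{9}$$

Singletons give $D_i\le(N+M-1)W$, which settles the case with an NRT user.

Now let all users be RT. We have $D_i(1)\le\kappa W$. Suppose that $D_i(k)\le\kappa W<D_i(k+1)$ for some $i$ and $k$, and use the numbering of slot $k$. By (5), $s_i^*>s_i$, so user $i$ is eligible but is not served. By (6),

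$$Y_{i'}(k)-U>(\kappa-1)W\quad\text{for all } i'\le i.\tag{10}$$

*Case $n(k)=M$.* Then $M<N$, and the $M$ served users precede $i$. By (6) and (10), each of them has $D_{i'}(k+1)>(\kappa-1)W$. Together with $i$, they form a set whose total exceeds

$$\big((M+1)\kappa-M\big)W=(M+1)\Big(N+\frac M2-1\Big)W=\theta_M(M+1).$$

This contradicts (9).

*Case $n(k)<M$.* Let $j=n(k)+1$. The $j$th entry of the list is a user $t$ with $j\le t\le i$. It was rejected, so $t>r_j$. By (7) and (10),

$$\frac{F_j(t)-F_j(r_j)}{(t-r_j)W}>\kappa-N-j+\frac{r_j+1+t}2\ge\kappa-N-\frac{j-1}2\ge0.$$

The last step uses $\kappa\ge N+\frac{M-1}2$. This contradicts the choice of $r_j$ as a maximizer. ∎

Under the Bernoulli model of [1], long outages eventually push every schedule above $B$. The guarantee degrades only in proportion to how often this happens.

**Corollary 1.** *Consider an arbitrary schedule. Let $K_B$ be the number of slots that it ends with some backlog above $B$. Let $B'$ be the larger of $B$ and its maximum backlog. Then Algorithm 1, run with parameter $B$, satisfies Theorem 1(a) with $Mc_MK_B$ added to the right side, and Theorem 1(b) with $B'$ in place of $B$.*

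*Proof.* In any slot, $(n-m)^+\le M-m$. Also, by (5), $\Phi_m$ grows by at most $n^*\le m+(n^*-m)^+$. So (8) fails by at most $M$ in each of the $K_B$ slots. The coefficients $c_{m+1}-c_m$ sum to $c_M$, which gives the first claim.

For the second claim, define $D$, $W$, $\Phi_M$ and cutoffs $r'_j$ using $B'$. By $(\ast)$, $r'_j\le r_j$ for $j\ge1$. Hence the algorithm schedules its $j$th entry whenever $j\le M$ and that entry is a user $i\le r'_j$. Lemma 2 for $m=M$ and the proof of Theorem 1(b) use only this property, the order of the list, and the absence of truncation. ∎

## V. Optimality of the Proposed Algorithm

**Theorem 2.** *Let $f$ be strictly convex and let $B\ge U+3$ be an integer. Every causal scheduler that is $(B,H)$-lossless for $f$ has $H\ge\kappa\,(B-U-2)$.*

The proof attaches a price to each user and considers the worst history for those prices. Taking a supremum over histories is standard in competitive analysis [13]. At prices where two actions tie, the schedule can take either one without the scheduler learning which. Each tie forces a jump of about $B$ in the scheduler's backlog, and $\kappa$ results from adding up the jumps.

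Fix the scheduler, put $b=B-U-2$, and set $c_{M+1}=c_M+1$ for convenience.

### A. Prices and Scenarios

A *scenario* $\omega$ is an input of length $|\omega|$ together with a $B$-bounded schedule on it. Let $R(\omega)$ be the scheduler's expected energy minus the schedule's energy. Let $D_i(\omega)=\mathbb EY_i-Z_i+B\ge0$, evaluated at the end of the input.

A *raising slot* for user $i$ has all channels off and an arrival for $i$ only. It adds $q_i$ to both $Y_i$ and $Z_i$, so it leaves $D$ unchanged. Appending such slots until $Z_i\in(B-1,B]$ shows that every scenario satisfies

$$D_i(\omega)\le H+1.\tag{11}$$

Fix a small $\epsilon>0$. For a price vector $p$ with all $p_i\ge c_1$, define

$$G_p(\omega)=R(\omega)-\epsilon|\omega|+p\cdot D(\omega).$$

Since $R(\omega)\le\xi(|\omega|)=o(|\omega|)$, the supremum of $G_p$ is finite.

An action is *$p$-greedy* for a slot if it maximizes $p\cdot s-f(n)$ among the actions of that slot. A slot appended to a scenario is *$p$-greedy* if the schedule takes such an action, stays $B$-bounded, and does not trigger the truncation in (2). Appending it changes $G_p$ by at least

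$$\big[p\cdot s^*-f(n^*)\big]-\mathbb E\big[p\cdot s-f(n)\big]-\epsilon\ \ge\ -\epsilon.\tag{12}$$

In a raising slot the only action is zero, so that action is $p$-greedy.

A *lowering slot* for user $i$ has only channel $i$ on. Its only arrival is one packet for $i$ if $i$ is RT, and it has no arrival otherwise. Since $p_i\ge c_1$, some $p$-greedy action serves user $i$, and the schedule takes it. If $Z_i\ge U$, this lowers $Z_i$ without truncation: by $1-q_i$ for an RT user, and by between $1$ and $M$ for an NRT user.

**Lemma 3.** *There is a constant $\ell$, depending only on $N$, $M$, $B$ and the $q_i$, with the following property. Fix $p$ and the input of one slot. Take finitely many sequences of $p$-greedy actions for that slot, indexed by $\alpha$, with a common length of at most $Nb$. Suppose that, after any number of steps, each user's cumulative service differs by at most $b$ between any two sequences.*

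*Then every scenario has extensions $\omega^\alpha$ by at most $\ell$ $p$-greedy slots such that $D(\omega^\alpha)-D(\omega^\beta)$ equals the total service vector of sequence $\alpha$ minus that of sequence $\beta$.*

*Proof.* In extension $\alpha$ the schedule follows sequence $\alpha$. Before each step we insert a *reset*, identical in all extensions. For each user $i$, let $z_i=\min_\alpha Z_i^\alpha$. The reset appends lowering slots while $z_i\ge U+1$, and then raising slots while $z_i<U$. It takes a bounded number of slots and ends with $z_i\in[U,U+1)$.

Resets do not truncate, and they preserve the differences $Z_i^\alpha-Z_i^\beta$, which are at most $b$. So no reset takes a backlog above $B$, and after a reset every backlog lies in $[U,U+1+b)$. The next step therefore does not truncate, and leaves every backlog below $U+2+b=B$.

All extensions have the same input, so they have the same $\mathbb EY$. This gives the formula for the differences. ∎

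Take $\ell$ large enough to cover one reset as well. Call $\omega$ *good for $p$* if $G_p(\omega)\ge\sup G_p-(\ell+1)\epsilon$. By (12), applying Lemma 3 to a scenario within $\epsilon$ of the supremum gives good scenarios. Applying a single reset to such a scenario makes every $Z_i<U+1$. So for each $p$ there is a good scenario with

$$D_i(\omega)\ge b+1\quad\text{for all } i.\tag{13}$$

If $\omega$ is good for $p$ and $\omega'$ is good for $p'$, comparing each with the other and adding gives

$$(p'-p)\cdot\big(D(\omega')-D(\omega)\big)\ge-2(\ell+1)\epsilon.\tag{14}$$

### B. Ties

Say that $p$ has a *jump of $g$ on $S$* if two good scenarios for $p$ have values of $D(S)$ that differ by $g$.

**Lemma 4.**

*(a) If $i\ne i'$ and $p_i=p_{i'}\in(c_1,c_2)$, then $p$ has a jump of $b$ on $\{i\}$.*

*(b) Let $S$ consist of either one NRT user or at least $M$ RT users. If all users of $S$ have price $c_m$, where $2\le m\le M$, then $p$ has a jump of $|S|b$ on $S$.*

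*(c) Let $S$ consist of $M+1$ RT users with a common price above $c_M$. Then some good scenario for $p$ has $D(S)\le(M+1)(H+1)-Mb$.*

*Proof.* In each part, use a slot in which exactly the named users are eligible, and apply Lemma 3.

(a) Sending one packet to either user is $p$-greedy. One sequence serves $i$ for $b$ steps, and the other serves $i'$ for $b$ steps.

(b) All actions of load $m-1$ or $m$ are $p$-greedy. For an NRT user, compare $b$ steps of load $m$ with $b$ steps of load $m-1$. For RT users, identify $S$ with the integers modulo $|S|$ and take $|S|b$ steps. At step $t$, the first sequence serves $t,t+1,\dots,t+m-1$. The second serves the same users except $t$. Each user is omitted exactly $b$ times.

(c) Serving all users of $S$ but one is $p$-greedy. For $\alpha\in S$, sequence $\alpha$ has $Mb$ steps. It omits each user other than $\alpha$ exactly $b$ times and never omits $\alpha$. Omission counts stay in $[0,b]$, so Lemma 3 applies. It gives $D(\omega^\alpha)=v+be_\alpha$ for a common vector $v$, where $e_\alpha$ is the unit vector of user $\alpha$.

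By (11), $v_\alpha+b\le H+1$ for every $\alpha\in S$. Hence each $\omega^\alpha$ has $D(S)=v(S)+b\le(M+1)(H+1)-Mb$. ∎

### C. Proof of Theorem 2

Let $\delta=\sqrt\epsilon$. The constants in $O(\delta)$ do not depend on $\epsilon$.

Suppose that the prices of a set $S$ all increase by the same amount, at least $\delta$, while the other prices stay fixed. By (14), $D(S)$ drops by at most $O(\delta)$ from any good scenario before the increase to any good scenario after it. Consider a bounded number of successive increases of this kind. At each intermediate point with a jump, we may enter at the lower of the two scenarios and leave from the higher. So $D(S)$ gains at least the sum of the intermediate jumps, less $O(\delta)$.

Choose $S=\{1,\dots,h\}$ as follows.

- If some user is NRT, label it 1 and take $h=1$.
- If all users are RT and $M=N$, take $h=N$.
- If all users are RT and $M<N$, take $h=M+1$.

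Fix numbers $c_2>t_1>t_0>\pi_{h+1}>\dots>\pi_N>c_1$. Let $p^0_i=t_0-i\delta$ for $i\le h$, and $p^0_i=\pi_i$ for $i>h$. For small $\epsilon$, we have $p^0_1>\dots>p^0_N>c_1$ with gaps of at least $\delta$.

*Step 1: ties between users.* Fix $i\le h$. Increase coordinate $i$ from $c_1$ to $p_i^0$, holding the others at their values in $p^0$. On the way it meets the prices of $N-i$ other users, and each meeting gives a jump of $b$ by Lemma 4(a). Starting from (13), we find that every good scenario for $p^0$ has

$$D_i\ge1+(N-i+1)b-O(\delta).\tag{15}$$

*Step 2: merging the prices of $S$.* Let $p(t)$ equal $t$ on $S$ and $\pi_i$ elsewhere. The vector $p(t_1)-p^0$ equals $t_1-t_0+O(\delta)$ on $S$ and zero elsewhere. Since $D$ is bounded, (14) and (15) show that every good scenario for $p(t_1)$ has

$$\frac{D(S)}h\ge1+\Big(N+1-\frac{h+1}2\Big)b-O(\delta).$$

*Step 3: ties between loads.* Increase $t$ from $t_1$ to $c_M+2$. It passes the $M-1$ values $c_2,\dots,c_M$, and each gives a jump of $hb$ by Lemma 4(b). Every good scenario for $p(c_M+2)$ therefore has

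$$\frac{D(S)}h\ge1+\Big(N+M-\frac{h+1}2\Big)b-O(\delta).\tag{16}$$

In the first two cases, combine (16) with (11) and let $\epsilon\to0$. This gives $H\ge(N+M-1)b$ and $H\ge\frac{3N-1}2\,b$, respectively. In the third case, combine (16) with Lemma 4(c) and let $\epsilon\to0$. This gives

$$H\ge\Big(N+\frac M2-1+\frac M{M+1}\Big)b=\Big(N+\frac M2-\frac1{M+1}\Big)b.$$

In all three cases $H\ge\kappa b$. ∎

Theorems 1 and 2 together prove (4). In particular, knowing the energy curve, using randomness, and wasting $o(K)$ energy do not reduce the factor $\kappa$.

## VI. Comparison with Fixed Thresholds

In this section all users are RT. A *fixed-threshold rule* has constants $0\le\tau_1\le\dots\le\tau_M$. It sorts the eligible users by decreasing backlog, breaking ties by index. It serves the $j$th of them exactly when $j\le M$ and its backlog exceeds $\tau_j$. The rule that [1] uses in RT-only slots has $\tau_j=X(k)c_j$, where $X(k)$ is the virtual power queue. It belongs to this class when $X(k)$ is held constant.

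**Theorem 3.** *Let all users be RT, let $f$ be strictly convex, and let $B\ge5$ be an integer. Every fixed-threshold rule that is $(B,H)$-lossless for $f$ has*

$$H\ge M\Big(N-\frac{M+1}2\Big)(B-4).$$

*Proof.* Put $d=B-4$. Fix $j\in\{1,\dots,M\}$ and prices $c_{j+1}>p_1>\dots>p_N>c_j$. Every slot has a unique $p$-greedy action. It serves the $j$ eligible users of smallest index, or all eligible users if there are fewer. Any other action is worse by at least a constant $g>0$.

Take a scenario within $\epsilon$ of $\sup G_p$ and append a bounded number of $p$-greedy slots. For small $\epsilon$, the rule must take the $p$-greedy action in each of them. Otherwise, by (12), $G_p$ would gain $g-O(\epsilon)$ and exceed its supremum.

First append a reset, so that every $Z_i\in[1,2)$. Let $y$ be the rule's backlog vector at that point. We run each of the following tests separately from this state.

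*Test 1.* Make users $1,\dots,j-1$ and $N$ eligible. All $j$ of them are served, so $y_N>\tau_j$.

*Test 2.* For $j\le i<N$, append raising slots that increase the backlog of user $i+1$ by an amount in $[d,d+1)$. Then make users $1,\dots,j-1,i,i+1$ eligible. The schedule stays $B$-bounded, and user $i+1$ is the only eligible user left unserved. The rule always serves a prefix of its sorted list, so this user is last in the list. Hence $y_i\ge y_{i+1}+d$. If $j<M$, we also get $\tau_{j+1}\ge y_{i+1}+d$.

For $j<M$, these inequalities give

$$\tau_{j+1}\ge y_{j+1}+d\ge y_N+(N-j)d>\tau_j+(N-j)d.$$

For $j=M$, they give $H\ge y_M>\tau_M+(N-M)d$. Summing over $j$ and using $\tau_1\ge0$ yields $H\ge d\sum_{j=1}^M(N-j)$, which is the claim. ∎

Table I evaluates (3) and Theorem 3. The value $M=5$ corresponds to the parameters $L=T=1$ and $P_{\max}=200$ used in [1].

**Table I. Backlog factor $H/B$ as $B\to\infty$**

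| $N$ | $M$ | Optimal, RT only | Fixed thresholds, RT only | Optimal, with an NRT user |
|---|---|---|---|---|
| 20 | 5 | 22.33 | at least 85 | 24 |
| 20 | 20 | 29.5 | at least 190 | 39 |
| 100 | 100 | 149.5 | at least 4950 | 199 |

## VII. Conclusions

We determined how much backlog a causal BS needs in order to match the power of a clairvoyant one, for whole, equal-size packets on arbitrary on-off channels. For strictly convex energy curves, the optimal factor is given by (3). It grows with the sum of the number of users and the number of load levels, whereas fixed thresholds in RT-only systems need a factor that grows at least with their product. One algorithm attains the optimum for all energy curves simultaneously. The optimal factor remains open for channels with several nonzero gains, for unequal packet sizes, and when admission control is optimized jointly.

## References

[1] A. Ewaisha and C. Tepedelenlioğlu, "Power control and scheduling under hard deadline constraints for on-off fading channels," arXiv:1612.08326, 2016.

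[2] A. Ewaisha and C. Tepedelenlioğlu, "Optimal power control and scheduling for real-time and non-real-time data," arXiv:1705.02398, 2017.

[3] I-H. Hou, V. Borkar, and P. R. Kumar, "A theory of QoS for wireless," in *Proc. IEEE INFOCOM*, 2009.

[4] M. J. Neely, "Universal scheduling for networks with arbitrary traffic, channels, and mobility," arXiv:1001.0960, 2010.

[5] Q. Liang and E. Modiano, "Network utility maximization in adversarial environments," arXiv:1712.08672, 2017.

[6] M. Andrews and L. Zhang, "Scheduling over a time-varying user-dependent channel with applications to high-speed wireless data," *J. ACM*, 2005.

[7] A. Bar-Noy, A. Freund, S. Landa, and J. Naor, "Competitive on-line switching policies," *Algorithmica*, 2003.

[8] M. Ajtai, J. Aspnes, M. Naor, Y. Rabani, L. J. Schulman, and O. Waarts, "Fairness in scheduling," *J. Algorithms*, 1998.

[9] D. Coppersmith, T. J. Nowicki, G. A. Paleologo, C. Tresser, and C. W. Wu, "The optimality of the on-line greedy algorithm in carpool and chairman assignment problems," IBM Research Report RC23721, 2005.

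[10] E. Anshelevich, D. Kempe, and J. Kleinberg, "Stability of load balancing algorithms in dynamic adversarial systems," *SIAM J. Comput.*, 2008.

[11] W. Kuszmaul and A. Westover, "The variable-processor cup game," arXiv:2012.00127, 2020.

[12] R. E. Barlow, D. J. Bartholomew, J. M. Bremner, and H. D. Brunk, *Statistical Inference under Order Restrictions*. Wiley, 1972.

[13] A. Borodin and R. El-Yaniv, *Online Computation and Competitive Analysis*. Cambridge University Press, 1998.
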